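# How Incorrect Equivariance Compounds over an Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

The error caused by an incorrect symmetry constraint is known exactly for a single prediction. An equivariant policy, however, makes many predictions, and each one changes the density of the next input. We determine how the loss grows when the dynamics are symmetric under a finite group $G$, the start density is arbitrary, and the reward is invariant only under a subgroup $K$ of index $n$. Over $H$ steps, the worst ratio of the optimal return to the best equivariant return is $H^{d+o(1)}$. Here $d$ is the greatest length of a sequence in $G$ with no nonempty ordered subproduct in $K$. For abelian groups, $d+1$ is the Davenport constant of $G/K$. For cyclic groups the worst ratio is exactly $\binom{H+n-1}{n-1}$. If the task can be solved with certainty, the dependence on $H$ disappears: some equivariant policy succeeds with probability at least $2^{1-n}$, and dihedral groups attain this bound.

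## 1 Introduction

Equivariant policies are attractive in robotics because physics is symmetric. Goals often are not. Consider a robot that must push one object to the left and another to the right. The mirror image of a feasible motion is feasible, but the mirror image of a success is a failure. Wang et al. [1] call such a mismatch *incorrect equivariance* and compute the least error it forces in classification and regression. They also study this sorting task, where they predict the success rate of a flip-equivariant policy by treating a whole episode as one binary classification. The prediction matches their experiment, although an episode contains many decisions. This suggests a question: is incorrect equivariance paid for once, or does its cost compound?

This paper answers the question in three parts. First, we determine the rate of compounding for every finite group. If the goal has $n$ images under the group and the start density is invariant, the loss is at most a factor $n$, as for a single prediction. Without invariant density, which is the generality introduced in [1], the worst loss over $H$ steps is $H^{d+o(1)}$. The exponent $d$ is a zero-sum constant from additive combinatorics (Corollary 5.2). Groups of equal size can therefore behave very differently. The exponent is $15$ for sixteen rotations and $4$ for four independent flips.

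Second, we bound the loss by $\binom{H+n-1}{n-1}$ for every group and horizon, however many states and actions there are (Theorem 4.1). For cyclic groups this is the exact worst case.

Third, we show that compounding stops when an unconstrained policy can succeed with certainty. The best equivariant policy then succeeds with probability at least $2^{1-n}$ (Theorem 4.7). This constant is sharp, and certainty cannot be replaced by any fixed probability below one (Propositions 5.4 and 5.5).

## 2 Related Work

**Symmetry Mismatch.** Correct, incorrect, and extrinsic equivariance were introduced in [2] and made pointwise in [1]. Petrache and Trivedi [3] weigh the resulting approximation error against the gain in generalization. These analyses fix the input density, whereas here it depends on the model.

**Equivariant Policy Learning.** When both dynamics and reward are invariant, some optimal policy is equivariant [4, 5]. Under approximate symmetry, Park et al. [6] bound the asymmetry of the optimal value function, and Chang et al. [7] bound its distance from that of the group-averaged task. Bou Chaaya and Bennis [8] bound the loss of an equivariant policy. These bounds are additive in the size of the mismatch, so they are uninformative when a transformation turns success into failure. Ours require symmetric dynamics but allow any mismatch in the reward. We know of no earlier multiplicative bounds in this setting.

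**Policies without Memory.** An equivariant policy resembles a memoryless policy under partial observation [9]. The policies in Theorems 4.1 and 4.7 are built step by step from their own state density, as in forward training [10]. Kiefer et al. [11] use nested trees to show that a clock cannot replace one bit of memory. Proposition 5.5 transfers that phenomenon to equivariance, with a self-contained proof.

**Combinatorial Tools.** The Davenport constant and its ordered version for nonabelian groups are classical [12, 13]. Our decomposition of time is in the spirit of Simon's factorization forests [14]. The nested intervals in Theorem 5.1 follow the mistake tree for thresholds [15]. The induction over subsets in Theorem 4.7 resembles arguments for products of stochastic matrices [16].

## 3 Preliminaries

**Problem Statement.** A finite group $G$ acts on finite sets $X$ of states and $A$ of actions. A *task* of horizon $H$ consists of a start density $p$, a reward $r:X\to[0,\infty)$, and transition kernels $T_1,\dots,T_H$ satisfying
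$$T_t(gx'\mid gx,ga)=T_t(x'\mid x,a).$$
Starting from $x_1\sim p$, a policy $h$ draws $a_t\sim h_t(\cdot\mid x_t)$ and earns the return $J(h)=\mathbb E\,r(x_{H+1})$. It is *equivariant* if $h_t(ga\mid gx)=h_t(a\mid x)$. Let $J^*$ be the largest return of any policy and $J^G$ the largest return of an equivariant one.

This setting includes nonnegative per-step rewards $r_t(x,a)$. After action $t$, freeze the process with probability $1/(H-t+1)$ in a state that records $(t,x_t,a_t)$ and pays $r_t(x_t,a_t)$. This divides every return by $H$. It also includes classification: take $H=1$, let the action be a label fixed by $G$, and pay 1 for the correct label. Then $1-J^G$ is the total dissent bound of [1, Theorem 4.3].

### 3.1 The Price of Incorrect Equivariance

Fix a subgroup $K\le G$ and let $n=[G:K]$.

**Definition 3.1 (Price).** $\operatorname{price}_H(G,K)$ is the least $\Lambda$ such that $J^*\le\Lambda J^G$ in every task of horizon $H$ whose reward is $K$-invariant.

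**Definition 3.2 (Davenport Number).** A sequence $y_1,\dots,y_m$ in $G$ is *$K$-free* if no product $y_{i_1}\cdots y_{i_s}$ with $s\ge1$ and $i_1<\dots<i_s$ lies in $K$. Let $d=d(G,K)$ be the greatest length of a $K$-free sequence.

The prefix products $1,y_1,y_1y_2,\dots$ of a $K$-free sequence lie in distinct cosets $gK$, so $d\le n-1$. For abelian $G$, the number $d+1$ is by definition the Davenport constant of $G/K$.

### 3.2 Hidden Goals

Call a coset $i=gK$ a *goal*, and give it the reward $r_i(x)=r(g^{-1}x)$. Draw $g$ uniformly, start from the transformed density $gp$, and pay $r_{gK}$. Let $m_t(x,i)$ be the probability that $x_t=x$ and the goal is $i$. Let $V_t(x,i)$ be the optimal value for goal $i$ from state $x$ at time $t$. For equivariant $h$,
$$J(h)=\sum_{x,i}m_{H+1}(x,i)\,r_i(x),\qquad J^*=\sum_{x,i}m_1(x,i)\,V_1(x,i).$$

To *serve* goal $i$ is to play a uniformly random action among those optimal for $i$. The resulting state kernel $P^i_t$ satisfies
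$$\sum_{x'}P^i_t(x'\mid x)\,V_{t+1}(x',i)=V_t(x,i).\tag{1}$$
If $h_1,\dots,h_{t-1}$ are equivariant, then $m_t$ and $V_t$ are invariant under $(x,i)\mapsto(gx,gi)$. We therefore obtain an equivariant $h_t$ by selecting a goal from the numbers $m_t(x,\cdot)$ and $V_t(x,\cdot)$, breaking ties uniformly, and serving it.

**Example 3.3 (Invariant start density).** If $p$ is invariant, an equivariant policy has the same return for every $r_i$, and hence for their mean $\bar r$. Since $\bar r$ is invariant, choosing uniformly among its optimal actions is equivariant. So $J^G$ is the optimal return for $\bar r$, and $\bar r\ge r/n$ gives $J^G\ge J^*/n$. In the sorting task no final state is sorted both ways, so $\bar r\le1/2$. For a flip-invariant start density, this justifies the one-step calculation in [1, Section 6.3].

## 4 Return Lower Bounds under Incorrect Equivariance

### 4.1 Lower Bound from the Number of Goals

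The first bound tracks probability mass that lies under several goals at once. For such mass, the policy can serve whichever of those goals is most valuable.

**Theorem 4.1.** $\operatorname{price}_H(G,K)\le\binom{H+n-1}{n-1}$.

*Proof.* A *$j$-packing* at time $t$ assigns a weight $\mu(x,S)\ge0$ to each state $x$ and each set $S$ of $j$ goals, subject to $\sum_{S\ni i}\mu(x,S)\le m_t(x,i)$. Its *worth* is
$$U=\sum_{x,S}\mu(x,S)\max_{i\in S}V_t(x,i).$$
Let $s=H+1-t$. We claim that if equivariant $h_1,\dots,h_{t-1}$ admit a $j$-packing of worth $U$, then they extend to an equivariant policy with return at least $U/\binom{s+n-j}{s}$. The theorem follows because $m_1$ is a 1-packing of worth $J^*$.

For $s=0$, the return is at least $\sum_{x,S}\mu(x,S)\sum_{i\in S}r_i(x)\ge U$.

Let $s\ge1$. At each $x$, sort the goals by decreasing $m_t(x,\cdot)$, breaking ties uniformly. Let $m_{(k)}(x)$ be the $k$-th mass and $S_k$ the set of the first $k$ goals. Let $w_k$ be a uniformly random maximizer of $V_t(x,\cdot)$ on $S_k$, and put
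$$Z_k=\sum_x m_{(k)}(x)\,\mathbb E\,V_t(x,w_k).$$
The last member of a $j$-set $S$ has some rank $k\ge j$, and then $S\subseteq S_k$. The sets whose last member has rank $k$ all contain that goal, so their total weight is at most $m_{(k)}(x)$. Therefore $U\le\sum_{k=j}^nZ_k$.

Fix $k$ and let $h_t$ serve $w_k$. Define
$$\mu'(x',S)=\sum_xm_{(k)}(x)\,\mathbb E\big[\mathbf 1(S_k=S)\,P^{w_k}_t(x'\mid x)\big].$$
This is a $k$-packing at time $t+1$, because $m_{(k)}(x)\mathbf 1(i\in S_k)\le m_t(x,i)$. By (1), its worth is at least $Z_k$. Induction gives a return of at least $Z_k/N_k$, where $N_k=\binom{s-1+n-k}{s-1}$. The best $k\ge j$ gives at least $\sum_kZ_k/\sum_kN_k$, and $\sum_{k=j}^nN_k=\binom{s+n-j}{s}$. ∎

### 4.2 Lower Bound from the Davenport Number

Theorem 4.1 makes no use of the multiplication in $G$. Using it lowers the exponent from $n-1$ to $d$.

**Theorem 4.2.** For every integer $k\ge1$ there is a constant $C(G,k)$ such that, for all $H$,
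$$\operatorname{price}_H(G,K)\le C(G,k)\,H^{\,d+(n-1)/k}.$$

Over any interval of time, equivariant behavior cloning reaches the right orbit at no cost, but it may miss the right state by a group element. We correct these errors by subdividing some of the intervals. Each subdivision is expensive, and the definition of $d$ will show that $d$ subdivisions per time scale suffice.

Fix an optimal policy $f$. All measures below are nonnegative measures on $X$, and $g\mu$ denotes the image of $\mu$ under $g$. For an interval $I$ of steps, $\mu F_I$ is the result of running $f$ over $I$ from $\mu$.

**Lemma 4.3 (Cloning).** Let $\sigma=\sum_{e\in G}\sigma_e$. There is a decomposition $\sigma F_I=\sum_e\sigma'_e$ and an equivariant policy on $I$ that carries $\sum_ee\sigma_e$ to $\sum_ee\sigma'_e$.

*Proof.* Let $p_t$ be the measure at time $t$ when $f$ is run from $\sigma$. Use the optimal equivariant regressor of [1, Theorem 4.9],
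$$h_t(a\mid x)=\frac{\sum_gp_t(gx)f_t(ga\mid gx)}{\sum_gp_t(gx)},$$
taken to be uniform where the denominator vanishes. By symmetry of $T_t$, it carries $\sum_ggp_t$ to $\sum_ggp_{t+1}$.

Its state kernel commutes with $G$, and $\sum_ee\sigma_e$ has the same orbit masses as $\sigma$. So the image of $\sum_ee\sigma_e$ has the same orbit masses as $\sigma F_I$. Couple $\sigma F_I$ with this image within each orbit, and write each coupled pair as $(x,ex)$. Grouping the pairs by $e$ gives $\sigma'_e$. ∎

Write $\mu\xrightarrow{y,\;c}\mu'$ over an interval if $\mu P\ge y\mu'$ for some nonnegative combination $P$ of state kernels of equivariant policies, with total weight at most $c$. We use three rules.

- **Shrink.** The relation persists when $\mu'$ is decreased.
- **Add.** For a fixed source, interval and $y$, targets can be added, and their weights add.
- **Chain.** Over consecutive intervals, $\mu\xrightarrow{y,\;c}\mu'$ and $\mu'\xrightarrow{y',\;c'}\mu''$ give $\mu\xrightarrow{yy',\;cc'}\mu''$. This holds because equivariant kernels commute with $y$.

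**Definition 4.4 (Plan).** The only plan of height 0 is the identity $1\in G$, which has value $1$ and cost $0$. A plan of height $j\ge1$ is a word
$$\theta=[u_1\mid e_1\theta_1]\cdots[u_m\mid e_m\theta_m]\;e,$$
where $m\ge0$, the letters $u_i,e_i,e$ lie in $G$, and the $\theta_i$ are plans of height $j-1$. Its displayed brackets have height $j$.

An *evaluation* either *closes* each bracket, replacing it by $u_i$, or *opens* it, replacing it by $e_i$ times an evaluation of $\theta_i$. Its *value* is the resulting product. Its *cost* is the total number of brackets opened or closed, where brackets inside a closed one are not counted. Let $Y(\theta)$ be the set of values.

Let $E$ be a nonempty union of cosets $Kg$. The plan of height 0 *fits* every $E$. For the word above, put $E_0=E$ and $E_i=E_{i-1}u_i\cup E_{i-1}Y(\theta_i)$. The word *fits* $E$ if each $\theta_i$ fits $E_{i-1}$ and
$$E_{i-1}e_i=E_{i-1},\qquad E_{i-1}u_i\ne E_{i-1},\qquad E_me=E_m.$$

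Closing a bracket will correspond to cloning through an interval, and opening it to subdividing that interval.

**Lemma 4.5.** (a) If $\theta$ fits $E$, then $EY(\theta)\supseteq E$ and $m\le n-1$. Moreover, every evaluation closes at most $(|EY(\theta)|-|E|)/|K|$ brackets.

(b) A plan of height $k$ that fits $K$ has an evaluation with value in $K$ and cost at most $kd+n-1$.

*Proof.* (a) Use induction on the height. The set $E_i$ contains $E_{i-1}Y(\theta_i)\supseteq E_{i-1}$. It also contains $E_{i-1}u_i$, a different set of the same size. So it exceeds $E_{i-1}$ by at least one coset, and $m\le n-1$. Multiplying out the word gives $EY(\theta)=E_m\supseteq E$.

If bracket $i$ is closed, it contributes one closed bracket. If it is open, it contributes at most $(|E_{i-1}Y(\theta_i)|-|E_{i-1}|)/|K|$. Both numbers are at most $(|E_i|-|E_{i-1}|)/|K|$, and these bounds telescope.

(b) By (a), $KY(\theta)\supseteq K$, so some evaluation has value $y\in K$. Choose one with the fewest open brackets. Suppose that $l>d$ brackets of one height are open. None lies inside another, so
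$$y=w_0v_1w_1\cdots v_lw_l,$$
where $v_i$ is the value of the $i$-th such bracket. Let $u_i$ be its value when closed, and put
$$q_i=w_0v_1\cdots v_{i-1}w_{i-1},\qquad z_i=q_iu_iv_i^{-1}q_i^{-1}.$$
Closing the brackets $i_1<\dots<i_s$, from right to left, changes the value to $z_{i_1}\cdots z_{i_s}y$. Since $l>d$, some nonempty choice keeps the value in $K$. This contradicts minimality. Hence at most $kd$ brackets are open, and by (a) at most $n-1$ are closed. ∎

**Lemma 4.6.** Let $I$ have $b^j$ steps, let $\mu$ be a measure, and let $E$ be a nonempty union of cosets $Kg$. Put $C_j=|G|^{n^j}$. There is a decomposition $\mu F_I=\sum_\theta\mu_\theta$, over plans of height $j$ that fit $E$, such that
$$\mu\xrightarrow{y,\;C_jb^c}\mu_\theta$$
for every evaluation of $\theta$ with value $y$ and cost $c$.

*Proof.* For $j=0$, the equivariant policy $|G|^{-1}\sum_gf_t(ga\mid gx)$ is at least $f_t(a\mid x)/|G|$. So $\mu\xrightarrow{1,\;|G|}\mu F_I$.

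For $j\ge1$, split $I$ into equal blocks $I_1,\dots,I_b$, and let $N=\{g:Eg=E\}$.

*Cloning block by block.* Start with $\sigma^0_1=\mu$ and $\sigma^0_e=0$ for $e\ne1$. On block $i$, apply Lemma 4.3 to the measures $\sigma_e^{i-1}$ with $e\in N$. This gives
$$\sum_{e\in N}\sigma^{i-1}_eF_{I_i}=\sum_{e\in G}\sigma^i_e.\tag{2}$$
By induction on $i$, one equivariant policy carries $\mu$ over the first $i$ blocks to at least $\sum_ee\sigma^i_e$. In particular, $\mu\xrightarrow{e,\;1}\sigma^i_e$ for every $e$.

The pieces $\sigma^i_u$ with $u\notin N$ *drop out* after block $i$. The pieces $\sigma^b_e$ with $e\in N$ reach the end of $I$, and their word ends with the letter $e$.

*A second route to each dropout.* Apply the induction hypothesis to $I_i$, $\sigma^{i-1}_e$ and $E$, for each $e\in N$. It writes the left side of (2) as $\sum_{e,\theta'}\tau_{e,\theta'}$, where $\theta'$ has height $j-1$ and fits $E$. Each dropout $\sigma^i_u$ is at most this sum, so it splits into pieces $\lambda\le\tau_{e,\theta'}$, one for each $(e,\theta')$. By shrinking and chaining,
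$$\mu\xrightarrow{u,\;1}\lambda\qquad\text{and}\qquad\mu\xrightarrow{ey',\;C_{j-1}b^{c'}}\lambda\tag{3}$$
for every evaluation of $\theta'$ with value $y'$ and cost $c'$. Record the bracket $[u\mid e\theta']$ for $\lambda$.

*Restarting.* Repeat the procedure on the remaining blocks, separately for each $\lambda$, with $\lambda$ in place of $\mu$ and $Eu\cup EY(\theta')$ in place of $E$. If no blocks remain, the word ends with the letter $1$.

Every step only splits the measure that $f$ would produce, so the final pieces sum to $\mu F_I$. Each piece carries a word $\theta$ that fits $E$. Let $\mu_\theta$ be the sum of the pieces with word $\theta$. If $\theta$ has $m$ brackets of height $j$, there are at most $b^m$ such pieces, one for each choice of dropout blocks.

Fix an evaluation of $\theta$ with value $y$ and cost $c$. Chain the corresponding relations in (3) with the relation for the last letter. This reaches each piece with group element $y$ and weight at most $C_{j-1}^mb^{c-m}$. Adding the pieces gives weight at most $C_{j-1}^mb^c\le C_jb^c$. ∎

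*Proof of Theorem 4.2.* Let $b=\lceil H^{1/k}\rceil$, and append idle steps to make the horizon $b^k$. Apply Lemma 4.6 with $\mu=p$ and $E=K$. By Lemma 4.5(a), the number $M$ of plans that occur is bounded in terms of $|G|$ and $k$. One of them satisfies $\sum_x\mu_\theta(x)r(x)\ge J^*/M$.

Evaluate this plan as in Lemma 4.5(b). Since $y\in K$, the measures $y\mu_\theta$ and $\mu_\theta$ earn the same reward. So a nonnegative combination of equivariant policies, of total weight at most $C_kb^{kd+n-1}$, earns at least $J^*/M$. Hence $J^*\le MC_kb^{kd+n-1}J^G$. Finally, $b\le2H^{1/k}$. ∎

### 4.3 Lower Bound for Surely Solvable Tasks

The optimal invariant classifier in [1] outputs the majority label of each orbit. Its sequential analogue serves the most probable goal among those that can still be achieved with certainty.

**Theorem 4.7.** If $0\le r\le1$ and $J^*=1$, then $J^G\ge2^{1-n}$.

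*Proof.* Let $W_t(x)=\{i:V_t(x,i)=1\}$. The policy serves a uniformly random maximizer $w$ of $m_t(x,\cdot)$ on $W_t(x)$, and acts uniformly if that set is empty. Write $m_t(x,S)$ for the mass of a set of goals and $m_t(x)$ for the total mass. We show that whenever $m_t(x)>0$, the set $W_t(x)$ is nonempty and
$$m_t(x,S)\ge2^{|S|-n}\,m_t(x)\tag{4}$$
for all $S\supseteq W_t(x)$. For $t=1$ this holds because $J^*=1$ puts all the mass on $W_1(x)$.

Assume it at time $t$. Let $S$ be any set containing $w$, and let $j=|W_t(x)\setminus S|$. Each of these $j$ goals has mass at most $m_t(x,w)$, so
$$(1+j)\,m_t(x,S)\ge m_t(x,S\cup W_t(x))\ge2^{|S|+j-n}\,m_t(x).$$
Since $1+j\le2^j$, inequality (4) holds for every $S\ni w$.

The vector $m_{t+1}(x',\cdot)$ is a nonnegative combination of the vectors $m_t(x,\cdot)$, with one term for each pair $(x,w)$ such that $P^w_t(x'\mid x)>0$. By (1), each such $w$ lies in $W_{t+1}(x')$. Thus every $S\supseteq W_{t+1}(x')$ satisfies (4) in each term, and hence in the sum.

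At time $H+1$, taking $S=W_{H+1}(x)$ gives a return of at least $2^{1-n}$. ∎

## 5 Tasks Where Incorrect Equivariance Compounds

Our sharp examples all ask an agent to undo random disturbances of its pose. A state is a pair $(g,c)$, where $g\in G$ is the pose and $c$ is the record of past actions. Actions are elements of $G$. The group multiplies the pose on the left and fixes records and actions.

The pose is initially $1$. Before action $t$, it is multiplied on the right by a disturbance $v_t$ whose law depends only on the record. The action then multiplies it on the right by $a_t^{-1}$. These dynamics are symmetric. For a weight $R\ge0$ on action sequences, the $K$-invariant reward is
$$R(a_1,\dots,a_H)\;\mathbf 1\big(v_1a_1^{-1}\cdots v_Ha_H^{-1}\in K\big).$$

Let $\mathbb P_a$ be the law of the disturbances under a fixed action sequence $a$. An equivariant policy cannot depend on the pose, so it is a mixture of fixed sequences. An unconstrained policy can read the pose and play $a_t=v_t$. Therefore
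$$J^G=\max_aR(a)\,\mathbb P_a\big(v_1a_1^{-1}\cdots v_Ha_H^{-1}\in K\big),\qquad J^*\ge\sum_aR(a)\,\mathbb P_a(v=a).\tag{5}$$

**Theorem 5.1.** $\operatorname{price}_H(G,K)\ge\binom{H+d}{d}$.

*Proof.* We may assume $d\ge1$. Let $y_1,\dots,y_d$ be $K$-free. Legal actions consume this sequence in order. If $j$ letters have been consumed, the legal actions are
$$g_{j,i}=(y_{j+1}\cdots y_{j+i})^{-1},\qquad0\le i\le d-j,$$
and $g_{j,i}$ consumes $i$ more. For fixed $j$ these elements are distinct, so there are $\binom{H+d}{d}$ legal action sequences.

Assign an open interval to each legal record, starting with $(0,1)$ for the empty record. Suppose a record $c$ of length less than $H$ has consumed $j$ letters. Choose points $\kappa_{c,1}<\dots<\kappa_{c,d-j}$ in its interval. They cut it into open intervals numbered $0,\dots,d-j$ from the left. Give interval $i$ to the extension of $c$ by $g_{j,i}$.

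Once all points are chosen, replace them by distinct positive powers of $d+1$, preserving their order. At record $c$, let the disturbance be $g_{j,i}$ with probability proportional to $\varepsilon^{\kappa_{c,1}+\dots+\kappa_{c,i}}$. At illegal records let it be $1$.

Fix a legal sequence $a$. At a step with record $c$ and action $g_{j,i}$, call $\kappa_{c,1},\dots,\kappa_{c,i}$ *used* and the other points of $c$ *unused*. The nested intervals put every used point below every unused point. At most $d$ points are used, so every unused point exceeds their sum $\Sigma$. As $\varepsilon\to0$,
$$\mathbb P_a(v=a)=(1+o(1))\,\varepsilon^{\Sigma}.$$

Now consider $v\ne a$. A disturbance that contains more letters than the corresponding action involves an unused point, so all such outcomes together have probability $o(\varepsilon^\Sigma)$. In every other outcome, each factor has the form
$$v_ta_t^{-1}=y_{j+i'+1}\cdots y_{j+i},\qquad i'\le i.$$
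The final pose is then a nonempty ordered subproduct of $y_1,\dots,y_d$, which lies outside $K$.

Set $R(a)=1/\mathbb P_a(v=a)$ for legal $a$, and $R(a)=0$ otherwise. By (5), $J^G=1+o(1)$ and $J^*\ge\binom{H+d}{d}$. ∎

Combining Theorems 4.1, 4.2 and 5.1 gives the main result.

**Corollary 5.2.** For every finite group $G$ and subgroup $K$,
$$\lim_{H\to\infty}\frac{\log\operatorname{price}_H(G,K)}{\log H}=d(G,K).$$
If $d=n-1$, then $\operatorname{price}_H(G,K)=\binom{H+n-1}{n-1}$ for every $H$.

**Example 5.3 (Common symmetry groups).** In the first two rows below, $n-1$ copies of a generating rotation form a $K$-free sequence. In the third, $K$-free means linearly independent over $\mathbb F_2$. The fourth uses Olson's theorem that $C_m\times C_m$ has Davenport constant $2m-1$ [12].

| Group $G$ | Subgroup $K$ | Goals | Price |
|---|---|---|---|
| Rotations $C_n$ | trivial | $n$ | $\binom{H+n-1}{n-1}$ |
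| Dihedral group $D_n$ | generated by one reflection | $n$ | $\binom{H+n-1}{n-1}$ |
| Independent flips $C_2^k$ | trivial | $2^k$ | $H^{k+o(1)}$ |
| Grid translations $C_m\times C_m$ | trivial | $m^2$ | $H^{2m-2+o(1)}$ |

We next show that both the constant and the hypothesis of Theorem 4.7 are best possible.

**Proposition 5.4.** Let $G=D_n$ act on $\mathbb Z_n$, where $n\ge2$, and let $K$ be the stabilizer of $0$. There is a task with $r\in\{0,1\}$, $J^*=1$ and $J^G=2^{1-n}$.

*Proof.* Let $H=n-1$, and let $s_t$ be the reflection $z\mapsto n-t-z$. Draw $v_t$ uniformly from $\{1,s_t\}$. Set $R(a)=1$ if $a_t\in\{1,s_t\}$ for all $t$, and $R(a)=0$ otherwise. Then $J^*=1$ by (5).

For any $a$ with $R(a)=1$, the factors $v_ta_t^{-1}$ are independent and uniform on $\{1,s_t\}$. Apply their product to $0$. The last nontrivial factor $s_t$ sends it to $n-t$. Each earlier $s_{t'}$ preserves $\{1,\dots,n-t'-1\}$, which contains the current point. So the product fixes $0$ only if all $n-1$ factors are trivial. ∎

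**Proposition 5.5.** Let $G=C_2$ and let $K$ be trivial. For every $\delta\in(0,1)$ and integer $L\ge1$, there is a task with $r\in\{0,1\}$, $J^*\ge1-\delta$ and $J^G\le256/(\delta L)$.

See Appendix A for the proof. For a single flip, a perfect expert thus guarantees equivariant success $1/2$. An expert with a 99% success rate gives no positive guarantee that is independent of the horizon.

## 6 Discussion

Under symmetric dynamics, incorrect equivariance costs at most the one-step factor $n$ when the start density is invariant. In general the cost compounds polynomially, and its degree is the Davenport number. For surely solvable tasks it is bounded in the horizon but can be exponential in $n$.

Symmetric dynamics and access to the time step are both needed for a polynomial bound. If the dynamics may break the symmetry, they can require the agent to name a fresh random sign at every step, which gives $J^G=2^{-H}$. If the policy must be stationary, consider crossing a corridor from $-L$ to $L$ in $2L$ steps. A flip-equivariant policy moves right at both $-z$ and $z$ with probability at most $1/4$, so it succeeds with probability at most $4^{1-L}$.

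The main limitation is that these are worst-case bounds on expressivity, and the policies we construct require knowledge of the task. The examples in Theorem 5.1 rely on rare events, and the constant in Theorem 4.2 grows quickly with $k$. We leave open whether the price is always $O(H^d)$, and what the sharp constant in Theorem 4.7 is for each individual group, including $C_n$.

## A Proof of Proposition 5.5

Put $\eta=\delta/(4L)$, $w_\ell=(1+\ell/8)^2$ and $\Delta_0=1$. For $\ell\ge1$, define
$$q_\ell=\frac1{2w_{\ell-1}(\Delta_{\ell-1}+3)},\qquad\Delta_\ell=1+2\big(q_\ell^{-1}+\Delta_{\ell-1}+2\big).$$

**The Task.** A state consists of a location and a sign. The group negates the sign and fixes locations and actions, so an equivariant policy sees only the location and the time.

There are rooms $0,\dots,L$. A *visit* to room $\ell$ begins with one step in which the agent is permanently lost with probability $\eta$. If $\ell=0$, that step also negates the sign and ends the visit. If $\ell\ge1$, the visit continues in rounds:

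1. The agent waits for a door, which appears with probability $q_\ell$ at each step.
2. It spends one step deciding whether to visit room $\ell-1$, and makes that visit if it chooses to.
3. It spends one step on a fair coin, which either ends the visit to room $\ell$ or starts another round.

Room $\ell-1$ is entered only from room $\ell$, so finitely many locations suffice. Under any policy, a visit to room $\ell$ has expected duration at most $\Delta_\ell$.

The episode is one visit to room $L$, begun with a negative sign, and $H=\lceil2\Delta_L/\delta\rceil$. The reward is 1 if the agent finishes in time with a positive sign.

**The Unconstrained Policy.** Enter a door exactly when the sign is negative. Each room is then visited at most once, so the agent is lost with probability at most $(L+1)\eta\le\delta/2$. By Markov's inequality, it runs out of time with probability at most $\delta/2$. Otherwise it succeeds, so $J^*\ge1-\delta$.

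**Equivariant Policies.** Fix an equivariant policy and extend it equivariantly beyond time $H$. Call a visit *productive* if the agent reaches room 0 during it and finishes it without being lost. For a visit to room $\ell$ starting at any given time, let $b$ be the probability that it is productive and $c$ the probability that the agent is lost during it. We show by induction that
$$c\ge\eta w_\ell\,b.\tag{6}$$
For $\ell=0$ this holds because $c=\eta$.

Let $\ell\ge1$ and $\alpha=1/(2\sqrt{w_{\ell-1}})$. In a round starting at time $s$, the door appears at time $t>s$ with probability $\pi(t)=q_\ell(1-q_\ell)^{t-s-1}$. Let $\beta(t)$ be the probability that a door at time $t$ leads to a productive inner visit. The round is productive with probability $z=\sum_t\pi(t)\beta(t)$.

If there is another round, it starts at a time $t+D$ with $\mathbb ED\le\Delta_{\ell-1}+2$. Its door appears at each $t'>t+D$ with probability at least $\pi(t')$. The times from $t$ to $t+D$ have total $\pi$-mass at most $q_\ell(D+1)$. So this round and the next are both productive with probability at least
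$$\frac12\sum_{t\le t'}\pi(t)\beta(t)\pi(t')\beta(t')-\frac{q_\ell(\Delta_{\ell-1}+3)}2\;\ge\;\frac{z^2}4-\alpha^2\;\ge\;\alpha z-2\alpha^2.$$

Let $N$ be the number of productive rounds. It is at least $\mathbf 1(N\ge1)$ plus the number of consecutive productive pairs. Also $\mathbb P(N\ge1)\ge b$, and the expected number of rounds is at most 2. Summing the last display over rounds gives
$$\mathbb EN\ge b+\alpha\,\mathbb EN-4\alpha^2\ge(1+\alpha)b-4\alpha^2.$$
Apply the induction hypothesis to each inner visit, conditionally on its starting time. Since $4\alpha^2w_{\ell-1}=1$,
$$c\ge\eta+\eta w_{\ell-1}\,\mathbb EN\ge\eta\big(w_{\ell-1}+\tfrac12\sqrt{w_{\ell-1}}\big)b\ge\eta w_\ell\,b.$$
This proves (6). Success requires the visit to room $L$ to be productive, so
$$J^G\le\frac1{\eta w_L}\le\frac{256}{\delta L}.\qquad∎$$
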